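# Exact Minimax Risks for Image Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaging studies often ask how, and where, an image changes with a few covariates. Zhang, Li, Sripada and Kang study a spatially varying coefficient model with nonrandom individual deviations, and bound its estimation and sign errors by polynomial rates with logarithmic factors. We determine sharp minimax asymptotics for both errors in their model, with $N$ subjects and $V$ voxels. For estimation, we find the exact constant in front of $1/N$ on both sides of a resolution threshold. Above the threshold, this constant is $\pi^2$ times smaller than that of least squares applied to noise-free images. For selection, we show that the sign error is exponentially small, and identify its exact exponent for every limit of $N^{-1}\log V$. We also find the sharp threshold for recovering all activation regions without error.

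## 1 Introduction

Many medical imaging studies regress a scan on variables such as age or diagnosis. The goals are to estimate the effect of each covariate at every voxel, and to locate the regions where it is nonzero. Two kinds of variation interfere. Measurement error can be reduced by pooling voxels, although the effects may jump at unknown boundaries. Differences between subjects are spatially coherent, so they survive pooling.

Zhang et al. (2020) model both the effects and the individual deviations as nonrandom, piecewise smooth hierarchical interaction functions, and fit them with deep neural networks. For smoothness $P$, image dimension $D$ and network size $M$, their Theorem 1 bounds the mean squared error by a multiple of
$$\log^3(NV)\{M/(NV)+M^{-2P/D}\}+N^{-1}.$$
After thresholding and balancing $M$, their Theorem 2 bounds both the mean squared error and the sign error by a multiple of
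$$\log^5(NV)\,(NV)^{-2P/(2P+D)}+N^{-1}\log^2N. \tag{1}$$

Three lines of research bear on these bounds. The first concerns minimax rates for functional data (Cai and Yuan, 2011; Reimherr et al., 2019). The second concerns neural networks. Yan et al. (2023) obtain nearly optimal rates for repeated measurements under hierarchical models, and Nagler (2026) removes all logarithms for ordinary Hölder regression. The third shows that spline estimators can match the "oracle" least squares estimator computed from noise-free curves or images (Cao et al., 2012; Yu et al., 2021).

Rates alone cannot show what pooling achieves for the losses in (1). Mass univariate analysis (MUA) fits least squares separately at each voxel. After truncation it already has error $O(1/N)$, and with light-tailed covariates it can be thresholded to give exponentially small sign error. What remains to be found is the constant and the exponent. To our knowledge, neither was known for this model.

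In this article, we determine both. Let $\tau$ bound the individual deviations, $\kappa$ bound the fraction of active voxels, $\Sigma$ be the covariate covariance, and $D'\le D$ be the interaction order. On a lattice, with $P\geq1$ and Gaussian errors of variance $\sigma^2$, the minimax mean squared error $R_2$ satisfies
$$
NR_2\longrightarrow \kappa\operatorname{tr}(\Sigma^{-1})\times
\begin{cases}\tau^2/\pi^2,& V/N^{D'/(2P)}\to\infty,\\ \tau^2/\pi^2+\sigma^2,& V/N^{D'/(2P)}\to0,\end{cases} \tag{2}
$$
as $N,V\to\infty$. Oracle least squares has $\tau^2$ in place of $\tau^2/\pi^2$. The minimax sign error is $\exp\{-NI(\nu)+o(N)\}$, where $\nu=\lim N^{-1}\log V$ and $I$ is given by a variational formula. Our upper bounds allow arbitrary voxel locations, heteroscedastic sub-Gaussian errors, and covariates with four moments.

Several ingredients are classical. The squared cosine density and its tangent score come from robust estimation (Huber, 1974; Polyak and Tsypkin, 1980; see also Bickel, 1981). Our series estimate of the score is in the spirit of Newey (1988). Our selection rule combines multiscale constraints (Davies and Kovac, 2001) with empirical measure tests (Hoeffding, 1965; Zeitouni and Gutman, 1991). Balancing evidence against prior odds of order $1/V$ is familiar from sparse variable selection (Genovese et al., 2012; Butucea et al., 2018).

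Section 2 describes the model and estimators, Section 3 states the results, and Section 4 discusses their limits. The Supplementary Materials contain the proofs.

## 2 Model and Estimation

### 2.1 Image response regression with spatially varying coefficients

Let $s_1,\dots,s_V\in[0,1]^D$ be distinct voxels. Write $f(v)=f(s_v)$ and $\|f\|^2=V^{-1}\sum_v|f(v)|^2$, where $|\cdot|$ is the Euclidean norm. We observe $x_i\in\mathbb R^J$ and
$$y_i(v)=m_i(v)+\epsilon_i(v),\qquad m_i(v)=x_i^\top\beta(v)+\alpha_i(v),\qquad i=1,\dots,N.$$
Here $\beta$ is the main effect and $\alpha_i$ is the deviation of subject $i$. Dropping the index $i$ gives a vector in $\mathbb R^N$.

Let $\operatorname{av}$ denote the average over subjects, $X$ the design matrix, and $\hat\Sigma=\operatorname{av}(x_ix_i^\top)$. For $u\in\mathbb R^N$, put $b(u)=\hat\Sigma^{-1}\operatorname{av}(x_iu_i)$. The MUA estimator is $\hat b(v)=b(y(v))$.

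### 2.2 Approximation via parcels and neural networks

We divide the voxels into $K$ parcels. Let $S$ replace a function by its parcel averages, and let $S^\perp=\mathrm{Id}-S$. We choose the parcels so that, as $V\to\infty$,
$$K/V\to0,\qquad \sup_{f\in\mathcal F}\|S^\perp f\|\to0, \tag{3}$$
where $\mathcal F$ is the class in Section 3.1. Lemma 1 shows that this is possible for every design.

We fit the variation within parcels over a finite class $\mathcal G$ of functions. Examples are a class of neural networks with weights of finite precision, or a net of $\mathcal F$.

### 2.3 Estimation algorithm

In Step 1, we estimate $S\beta$. Let $B$ bound the true functions. Fix a bounded function $\varphi$ with two bounded continuous derivatives, such that $\varphi(u)=u$ on $[-B,B]$. Given a degree $q$ and a penalty $\rho>0$, put $\psi_\theta=\sum_{l=0}^q\theta_l\varphi^l$. For $u\in\mathbb R^N$, define
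$$w_i(u,\theta)=\psi_\theta(u_i)+\varphi(u_i)\Big\{1-\frac1N\sum_{k=1}^N\psi_\theta'(u_k)\Big\},$$
$$\theta(u)=\arg\min_\theta\{\operatorname{av}w_i(u,\theta)^2+\rho|\theta|^2\}.$$
With residuals $\hat u=u-Xb(u)$, let
$$\Phi(u)=b(u)+\hat\Sigma^{-1}\operatorname{av}\{x_i\psi_{\theta(\hat u)}(\hat u_i)\}.$$
The parcel estimate is $\beta^{\rm c}(v)=\Phi(Sy(v))$.

In Step 2, we estimate $S^\perp\beta$. The *smoothed fit* takes
$$\hat f_j\in\arg\min_{f\in\mathcal G}\|S^\perp(\hat b_j-f)\|,$$
and the *saturated fit* takes $\hat f=\hat b$. Let $\tilde\beta$ be $\beta^{\rm c}+S^\perp\hat f$, truncated coordinatewise to $[-B,B]$. If $\hat\Sigma$ is singular, set $\tilde\beta=0$.

In Step 3, we select signs. We first predict each $m(v)$ from other voxels. With $K'$ and $Q$ as in Section 3.1, put
$$\omega=1/\log N,\quad \delta_i=\omega(1+\|x_i\|_1),\quad H=DN+(N+J)K'Q,$$
$$p=(2H+1)^D,\qquad k_0=\lceil N^3\log(2V)\rceil.$$
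Call a set of voxels *large* if it has at least $4k_0$ elements and is cut out by an intersection of at most $4H$ open or closed half-spaces. Split the voxels into two folds so that every large set has at least $k_0$ elements in each. Lemma 4 shows that such a split exists.

To predict one fold, let $\bar y_i(T)$ be the mean of $y_i$ over the part of $T$ in the other fold. Any $H$ hyperplanes divide the voxels into at most $p$ *cells*, according to whether a voxel is above, on or below each hyperplane. Choose $H$ hyperplanes, and a vector $\mu_A\in\mathbb R^N$ for each cell $A$, such that
$$|\bar y_i(T)-\mu_{A,i}|\le2\delta_i\quad\text{for all }i\text{ and all large }T\subset A. \tag{4}$$
For $v\in A$ in the fold being predicted, set $\hat m(v)=\mu_A$ if $|A|\ge4k_0p$. Set $\hat m(v)=0$ if $A$ is smaller or (4) has no solution.

Let $\hat\Gamma_v$ be the empirical law of $(x_i,\hat m_i(v),y_i(v))$, $i\le N$. Choose $\hat z(v)\in\{-1,0,1\}^J$ to minimize $d(\hat\Gamma_v,\mathcal K_z)$, with $d$ and $\mathcal K_z$ defined in Section 3.3. Finally, $\hat\beta(v)$ is the point closest to $\tilde\beta(v)$ in the box $\mathcal B_{\hat z(v)}$ of Section 3.2.

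## 3 Theory

### 3.1 Function class

We use the class of Zhang et al. (2020), which extends that of Bauer and Kohler (2019). We make explicit the bounds needed for uniform statements.

**Definition 1.** A function $g:\mathbb R^{D'}\to\mathbb R$ is *$P$-smooth* if its derivatives of orders $0,\dots,\lceil P\rceil-1$ are bounded by $C$, and those of the highest order are Hölder with exponent $P-\lceil P\rceil+1$ and constant $C$.

**Definition 2.** A model of depth $0$ is $g(a_1^\top s,\dots,a_{D'}^\top s)$, where $g$ is $P$-smooth and $a_1,\dots,a_{D'}\in[-C,C]^D$. A model of depth $l$ is $\sum_{k=1}^{K'}g_k(h_{k1},\dots,h_{kD'})$, where the $g_k$ are $P$-smooth and the inner functions have depth $l-1$. The class $\mathcal F$ is obtained by multiplying each summand of a model of depth $L'$ by the indicator of a polytope with at most $Q$ sides.

Put $P_*=P\min(P,1)^{L'}$, so that $P_*=P$ when $P\ge1$.

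### 3.2 Regularity conditions

**Assumption 1.** The $\beta_j$ and $\alpha_i$ are nonrandom members of $\mathcal F$, with $|\beta_j|\le B$ and $|\alpha_i|\le\tau$, where $0<\tau\le B$.

**Assumption 2.** The $x_i$ are i.i.d. from a fixed law with mean zero, nonsingular covariance $\Sigma$ and finite fourth moment. The errors are independent of each other and of $X$, and $\epsilon_i(v)$ has an unknown law $F_v\in\mathcal E$. Here $\mathcal E$ is a weakly closed set of laws satisfying $\int e^{tu}dF(u)\le e^{\sigma^2t^2/2}$ for all $t$.

Thus $\mathcal E$ may be a single Gaussian law or all such sub-Gaussian laws. The error variance need not vary smoothly.

Fix $0<\Delta<B$. For $z\in\{-1,0,1\}^J$, let $\mathcal B_z=\prod_j z_j[\Delta,B]$, and let $\mathcal B=\bigcup_z\mathcal B_z$.

**Assumption 3.** Every $\beta(v)$ lies in $\mathcal B$, and each $\beta_j$ is nonzero on at most $\kappa V$ voxels, where $0<\kappa\le1$.

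This is a quantitative form of the gap and sparsity condition of Zhang et al. (2020). The last condition is used only for lower bounds.

**Assumption 4.** We have $L'\ge1$, $K'\ge2$, $Q\ge D+1$, and $C\geq C_0$ for a sufficiently large constant $C_0(B,P,D')$.

All model constants are fixed, and $c$ denotes positive constants depending only on them. Limits are taken as $N,V\to\infty$, with no relation between them unless stated.

### 3.3 Error bounds and minimax optimality

We begin with the estimator before selection. Let $\tau_v$ be half the range of $\alpha_1(v),\dots,\alpha_N(v)$, and let $\mathrm{var}_v$ be their empirical variance. Put
$$\chi=V^{-1}\sum_v\min\{\mathrm{var}_v,\ \tau_v^2/\pi^2\}\le\tau^2/\pi^2.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon>0$. There are $q$ and $\rho$, depending only on $\varepsilon$ and $B$, such that for sufficiently large $N$ and $V$, uniformly over the parameters,*
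$$\mathrm E\|\tilde\beta-\beta\|^2\le\frac{\operatorname{tr}(\Sigma^{-1})}{N}(\chi+\varepsilon)+\xi.$$
*For the saturated fit, $\xi=\sigma^2\operatorname{tr}(\Sigma^{-1})/N$. For the smoothed fit,*
$$\xi=c\Big\{\sum_j\min_{f\in\mathcal G}\|f-\beta_j\|^2+\frac{\log(2|\mathcal G|)}{NV}\Big\},$$
*and a suitable net $\mathcal G$ of $\mathcal F$ gives $\xi\le c(NV)^{-2P_*/(2P_*+D')}$.*

For a network class with $O(M)$ weights of $O(\log NV)$ bits and approximation error $O(M^{-P/D})$, the theorem gives $\xi\le c\{M\log(NV)/(NV)+M^{-2P/D}\}$. The estimator does not use $\tau$. For comparison, if $\alpha_i\equiv\pm\tau$, least squares on the noise-free images has asymptotic covariance $\tau^2\Sigma^{-1}/N$.

We next define the selection exponent. Consider the law of
$$(x,\ x^\top b'+a',\ x^\top b+a+\epsilon), \tag{5}$$
where $b,b'\in\mathcal B$ are fixed and $x$, $(a,a')$, $\epsilon$ are independent. Here $x$ has the covariate law, $(a,a')$ has any law on $[-\tau,\tau]^2$, and $\epsilon$ has a law in $\mathcal E$.

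Let $\mathcal L_1(z)$ be the set of these laws with $b\in\mathcal B_z$. Let $\mathcal L_0(z)$ be the subset with $b'=b$ and $a'=a$. The second coordinate of (5) represents the surroundings of a voxel. A law in $\mathcal L_0$ describes a voxel that agrees with its surroundings, whereas $\mathcal L_1$ allows an isolated voxel.

For $\nu\in[0,\infty]$, with $0\cdot\infty=0$, define
$$I(\nu)=\inf\max\{\mathrm{KL}(\Gamma\|\Lambda)+k\nu,\ \mathrm{KL}(\Gamma\|\Lambda')+k'\nu\}. \tag{6}$$
The infimum is over $z\ne z'$, $k,k'\in\{0,1\}$, $\Lambda\in\mathcal L_k(z)$, $\Lambda'\in\mathcal L_{k'}(z')$, and all laws $\Gamma$ on $\mathbb R^{J+2}$. The function $I$ is nondecreasing and equals $I(\infty)$ once $\nu\ge I(\infty)$. We show in Section S3 that $I(0)>0$.

For $0<r<I(\nu)$, Step 3 uses
$$\mathcal K_z=\{\Gamma:\mathrm{KL}(\Gamma\|\Lambda)+k\nu\le r\text{ for some }k\in\{0,1\},\ \Lambda\in\mathcal L_k(z)\}.$$
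Its distance $d$ is the Wasserstein-1 distance for the metric $\min\{1,\max_l|\arctan u_l-\arctan u'_l|\}$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\liminf N^{-1}\log V\ge\nu$, and $0<r<I(\nu)$. Take $q,\rho$ as in Theorem 1. Uniformly over the parameters:*

*(a) For the $L_2$ estimation error, the saturated fit gives*
$$N\,\mathrm E\|\hat\beta-\beta\|^2\le\kappa\operatorname{tr}(\Sigma^{-1})(\tau^2/\pi^2+\sigma^2+\varepsilon)+o(1).$$
*If $V/N^{D'/(2P_*)}\to\infty$, the smoothed fit over the net of Theorem 1 gives the same bound without $\sigma^2$.*

*(b) For the $L_0$ sign error,*
$$\mathrm E\Big[V^{-1}\sum_v\|\operatorname{sign}\hat\beta(v)-\operatorname{sign}\beta(v)\|_0\Big]\le e^{-Nr+o(N)}.$$

The choice $\nu=0$ is always allowed. Part (b) therefore replaces (1) by an exponential bound at every resolution, with only four covariate moments.

Let $R_2$ and $R_0$ be the minimax risks for the two losses. The supremum is over all $\beta$, $\alpha$ and $(F_v)$ allowed by Assumptions 1–3.

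**Theorem 3.** *Suppose Assumptions 1–4 hold.*

*(a) We have $NR_2\ge\kappa\operatorname{tr}(\Sigma^{-1})\tau^2/\pi^2-o(1)$. Suppose also that the voxels form the regular lattice, $P\ge1$, $D'\le D$, and $\mathcal N(0,\sigma^2)\in\mathcal E$. Then*
$$NR_2\ge\kappa\operatorname{tr}(\Sigma^{-1})\frac{\tau^2}{\pi^2}+\kappa\operatorname{tr}\Big\{\Big(\frac{\Sigma}{\sigma^2}+\frac{cV^{2P/D'}}N\mathrm{Id}\Big)^{-1}\Big\}-o(1).$$

*(b) If $\limsup N^{-1}\log V\le\nu$, then $\liminf N^{-1}\log R_0\ge-I(\nu)$.*

Letting $\varepsilon\downarrow0$ and $r\uparrow I(\nu)$ gives the exact risks.

**Corollary 4.** *Under all the conditions of Theorem 3(a), the limits (2) hold, and the first limit holds only if $V/N^{D'/(2P)}\to\infty$. Under Assumptions 1–4, for any voxel locations,*
$$N^{-1}\log V\to\nu\quad\Longrightarrow\quad -N^{-1}\log R_0\to I(\nu).$$

At high resolution, the exponent has a closed form for a comparison of two groups.

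**Corollary 5.** *If $J=1$ and $x_i=\pm1$ with equal probabilities, then*
$$I(\infty)=-\log\cos\frac{\pi}{\lfloor2\tau/\Delta\rfloor+2}.$$

Finally, we consider recovering all $JV$ signs simultaneously. Put $|h|_\Sigma^2=h^\top\Sigma h$, and let $\gamma$ be the smallest $|\cdot|_\Sigma$-distance between distinct boxes $\mathcal B_z$.

**Theorem 6.** *Suppose Assumptions 1–3 hold and $N^{-1}\log V\to\nu$.*

*(a) If $\nu<\gamma^2/(2\sigma^2)$, some estimator recovers all signs with probability tending to one, uniformly over the parameters.*

*(b) If $\nu>\gamma^2/(2\sigma^2)$, Assumption 4 holds and $\mathcal N(0,\sigma^2)\in\mathcal E$, then every estimator has worst-case success probability tending to zero.*

This threshold does not depend on $\tau$. For $\Sigma=\mathrm{Id}$ it is $N\sim2\sigma^2\Delta^{-2}\log V$, a quarter of the sample size required by thresholding MUA at $\Delta/2$.

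## 4 Discussion

We have identified the minimax constant for estimation and the minimax exponent for selection. Additional voxels remove measurement error, and they also reveal the individual deviations accurately enough for a nonlinear regression across subjects to improve on oracle least squares.

The results have limits. When $V\asymp N^{D'/(2P)}$, we bound the estimation constant on both sides but do not identify it. Our estimators differ from those of Zhang et al. (2020), and we do not analyze gradient training. Step 3 uses the covariate law and the constants of the parameter space, and involves a combinatorial search. It establishes what is attainable asymptotically and is not intended for practical sample sizes. An efficient adaptive rule with the same exponent would be a useful next step.

## Supplementary Materials

All $o(\cdot)$ and $o_P(\cdot)$ terms are uniform over the parameters.

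### S1 Auxiliary results

**Lemma 1.** *The continuous factors in Definition 2 have a common Hölder modulus. For every design and $0<\delta\le1$, the class $\mathcal F$ has a $\delta$-net for $\|\cdot\|$ of log-cardinality at most $c\delta^{-D'/P_*}$. Parcels satisfying (3) exist.*

*Proof.* Every $P$-smooth function is Hölder with exponent $\min(P,1)$, which gives the first claim.

On a fixed cube, the $P$-smooth functions have a sup-norm $\delta'$-net of log-cardinality at most $c\delta'^{-D'/P}$ (Kolmogorov and Tikhomirov, 1959). Changing every constituent function by $\delta'$ changes the composition by at most $c\delta'^{\min(P,1)^{L'}}$. Discretizing the index vectors adds $c\log(2/\delta)$ to the log-cardinality. So do the polytopes, because a VC class has $L_2$ entropy at most $c\log(2/\delta)$ under every probability measure (Dudley, 1978). This proves the second claim.

Given a $\delta$-net $\{f_l\}$, group the voxels by the vector $(\lfloor f_l(v)/\delta\rfloor)_l$. Then $K$ is bounded in terms of $\delta$, and $\|S^\perp f\|\le2\delta$ on $\mathcal F$. Let $\delta\to0$ slowly enough. ∎

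Write $w_i(a)=w_i(a,\theta(a))$.

**Lemma 2.** *There are $q,\rho$, depending only on $\varepsilon,B$, such that every $a\in[-B,B]^N$ with half-range $t$ satisfies*
$$\operatorname{av}w_i(a)^2\le\min\{\mathrm{var}(a),t^2/\pi^2\}+\varepsilon/2.$$

*Proof.* Let $a_0$ be the midpoint of the range, and fix $\eta>0$. Put
$$\lambda=\frac{\pi}{2(t+\eta)},\quad g(u)=\tan\{\lambda(u-a_0)\},\quad s=\operatorname{av}g(a_i)^2,\quad\psi=\frac{g}{\lambda(1+s)}.$$
Since $g'=\lambda(1+g^2)$,
$$\operatorname{av}\psi'(a_i)=1,\qquad\operatorname{av}\psi(a_i)^2=\frac{s}{\lambda^2(1+s)^2}\le\frac{(t+\eta)^2}{\pi^2}.$$
The arguments of the tangent have absolute value at most $\pi B/\{2(B+\eta)\}$. There its Taylor series converges uniformly, together with its derivative.

Replace the tangent in the numerator of $\psi$ by its Taylor polynomial of degree $q$. This gives a $\theta$ for which $\max_i|w_i(a,\theta)-\psi(a_i)|\to0$ as $q\to\infty$, uniformly in $N$ and $a$. Moreover, $|\theta|$ is bounded in terms of $q,\eta,B$.

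A second candidate, $\theta=(-\operatorname{av}a_i,0,\dots,0)$, gives $\operatorname{av}w_i^2=\mathrm{var}(a)$. Compare $\theta(a)$ with both candidates, choosing first $\eta$, then $q$, then $\rho$. ∎

Let $\mathcal A=\{\|\hat\Sigma-\Sigma\|_F\le\lambda_{\min}(\Sigma)/2\}$. The variables $N\|\hat\Sigma-\Sigma\|_F^2$ converge in law and have the same mean as their limit, so they are uniformly integrable. Hence $\Pr(\mathcal A^c)=o(1/N)$.

**Lemma 3.** *For each $\eta>0$ there is $c_\eta$ such that, for large $N$ and all nonrandom $u\in\mathbb R^N$ and $a\in[-B,B]^N$,*
$$N\,\mathrm E\big[|\Phi(u)-\Sigma^{-1}\operatorname{av}\{x_iw_i(a)\}|^2;\mathcal A\big]\le\eta+c_\eta\zeta^2,\qquad\zeta^2=\operatorname{av}(u_i-a_i)^2.$$

*Proof.* Constants in this proof may depend on $q,\rho,\varphi$. The vector $\theta(u)$ solves a ridge regression whose normal equations have coefficients polynomial in averages of bounded Lipschitz functions of the $u_i$. Thus $\theta(u)$ is bounded, and $|\theta(u)-\theta(u')|\le c\operatorname{av}|u_i-u_i'|$.

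On $\mathcal A$, the Lipschitz property of $\varphi^l$ gives
$$|\Phi(u)|\le c|\operatorname{av}x_iu_i|+c\sum_l|\operatorname{av}x_i\varphi^l(u_i)|.$$
For nonrandom $t_i$, we have $\mathrm E|\sqrt N\operatorname{av}x_it_i|^4\le c(\operatorname{av}t_i^2)^2$. So $\sqrt N$ times the difference in the lemma has fourth moment at most $c(1+\zeta^2)^2$ on $\mathcal A$. This handles $\zeta$ bounded away from zero. By uniform integrability, it remains to show that the difference is $o_P(N^{-1/2})$ along every sequence with $N\to\infty$ and $\zeta\to0$.

Along such a sequence,
$$h:=b(u)=\Sigma^{-1}\operatorname{av}x_ia_i+o_P(N^{-1/2}),\qquad \theta(\hat u)-\theta(a)=o_P(1).$$
For $g=\varphi^l$, Taylor's formula gives
$$|g(\hat u_i)-g(u_i)+g'(a_i)x_i^\top h|\le c|x_i||h|(|x_i||h|+|u_i-a_i|).$$
After multiplication by $|x_i|$, the right side has average $O_P(N^{-1}+\zeta N^{-1/2})$. By Chebyshev's inequality,
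$$\operatorname{av}x_i\{g(u_i)-g(a_i)\}=o_P(N^{-1/2}),\qquad\operatorname{av}(x_ix_i^\top-\Sigma)g'(a_i)=o_P(1).$$
Therefore
$$\operatorname{av}x_ig(\hat u_i)=\operatorname{av}x_ig(a_i)-\{\operatorname{av}g'(a_i)\}\operatorname{av}x_ia_i+o_P(N^{-1/2}).$$
Substitution into $\Phi$ proves the claim. ∎

### S2 Proof of Theorem 1

The loss is bounded, so $\mathcal A^c$ contributes $o(1/N)$. Truncation can only reduce the loss. Before truncation, the error is the sum of the orthogonal terms $\beta^{\rm c}-S\beta$ and $S^\perp(\hat f-\beta)$.

Since $\Phi(Xb+u)=b+\Phi(u)$, the first term at $v$ is $\Phi(S\alpha(v)+S\epsilon(v))$. Apply Lemma 3 conditionally on the errors, with $a=\alpha(v)$. The voxel average of $\mathrm E\zeta^2$ is at most $\max_i\|S^\perp\alpha_i\|^2+\sigma^2K/V=o(1)$. Thus
$$\mathrm E[\|\beta^{\rm c}-S\beta-U\|^2;\mathcal A]=o(1/N),\qquad U(v)=\Sigma^{-1}\operatorname{av}\{x_iw_i(\alpha(v))\}. \tag{7}$$
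By Lemma 2,
$$N\,\mathrm EU_j(v)^2\le(\Sigma^{-1})_{jj}\big[\min\{\mathrm{var}_v,\tau_v^2/\pi^2\}+\varepsilon/2\big]. \tag{8}$$

For the second term, write $\hat b=\beta+a^\circ+e$, where $a^\circ(v)=b(\alpha(v))$ and $e(v)=b(\epsilon(v))$. By (3),
$$\mathrm E[\|S^\perp a^\circ\|^2+\|Se\|^2;\mathcal A]\le \frac cN\Big(\max_i\|S^\perp\alpha_i\|^2+\frac KV\Big)=o(1/N).$$
For the saturated fit, the second term therefore equals $e$, up to a remainder of mean square $o(1/N)$. Also,
$$N\,\mathrm E[e_j(v)^2;\mathcal A]\le\sigma^2(\Sigma^{-1})_{jj}+o(1). \tag{9}$$
This proves the saturated case.

For the smoothed fit, fix $j$ and let $f^*\in\mathcal G$ be closest to $\beta_j$. With $0/0=0$, put
$$Z=\max_{f\in\mathcal G}\frac{|\langle e_j,S^\perp(f-f^*)\rangle|}{\|S^\perp(f-f^*)\|}.$$
Given $X$ in $\mathcal A$, each ratio is sub-Gaussian with variance proxy $c/(NV)$. Hence $\mathrm E[Z^2;\mathcal A]\le c\log(2|\mathcal G|)/(NV)$.

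Let $\ell(f)=\|S^\perp(f-\beta_j-a_j^\circ)\|$. Minimality of $\hat f_j$ gives
$$\ell(\hat f_j)^2\le\ell(f^*)^2+2Z\{\ell(\hat f_j)+\ell(f^*)\}.$$
Thus $\ell(\hat f_j)\le\ell(f^*)+2Z$, and
$$\|S^\perp(\hat f_j-\beta_j)\|\le\|f^*-\beta_j\|+2\|S^\perp a_j^\circ\|+2Z. \tag{10}$$
Squaring and taking expectations proves the bound. For the final claim, use Lemma 1 with $\delta=(NV)^{-P_*/(2P_*+D')}$. ∎

### S3 Proof of Theorem 2

Take the hyperplanes bounding the polytopes of all $\beta_j$ and $\alpha_i$, together with the coordinate grid of spacing $1/N$. There are at most $H$ of them. Call their cells the *true cells*.

By Lemma 1, for large $N$, every $\beta_j$ and $\alpha_i$ oscillates by at most $\omega$ on a true cell. Hence $m_i$ oscillates there by at most $\delta_i$, and $z(v)=\operatorname{sign}\beta(v)$ is constant. Call $v$ *exceptional* if $|\hat m_i(v)-m_i(v)|>4\delta_i$ for some $i$.

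**Lemma 4.** *For large $N$ and all $V$, the split in Step 3 exists. For each fold, there is an event of probability at least $1-e^{-N^2}$, determined by the errors in the other fold, on which the following hold.*

*(i) For every $v$ in the fold, either $\hat m(v)=0$ or some voxel $v'$ satisfies $|\hat m_i(v)-m_i(v')|\le4\delta_i$ for all $i$.*

*(ii) The fold has at most $8k_0p^2\le N^c\log(2V)$ exceptional voxels.*

*Proof.* Half-spaces cut out at most $(V+1)^{D+1}$ sets of voxels, by Sauer's lemma. So there are at most $\exp\{cN\log(2V)\}$ large sets. A split by independent fair coins fails for a given large set with probability at most $2e^{-k_0/2}$. A union bound gives a valid split.

Consider the event that $|\bar\epsilon_i(T)|\le\omega$ for all $i$ and all large $T$. Its complement has probability at most
$$2N\exp\{cN\log(2V)-k_0\omega^2/(2\sigma^2)\}\le e^{-N^2}.$$
On this event, (4) is solved by the true cells, with $\mu_A$ equal to $m$ at any voxel of $A$.

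Now let $A$ be a cell of the chosen solution and $A^*$ a true cell. If $|A\cap A^*|\ge4k_0$, then $A\cap A^*$ is large. Applying (4) to this set gives $|\mu_{A,i}-m_i(v')|\le4\delta_i$ for all $v'\in A\cap A^*$.

Every $A$ with $|A|\ge4k_0p$ has such an intersection, which proves (i). An exceptional voxel lies in a cell with fewer than $4k_0p$ elements, or in an intersection with fewer than $4k_0$ elements. Each case accounts for at most $4k_0p^2$ voxels, which proves (ii). ∎

The distance $d$ metrizes weak convergence, has convex balls, and makes the set of all laws totally bounded. The next lemma uses the conditioning argument of Csiszár (1984).

**Lemma 5.** *Let $\Gamma_N$ be the empirical law of independent vectors with laws $\Lambda_1,\dots,\Lambda_N$, whose average is $\bar\Lambda$. Suppose $\mathcal K\supset\{\Gamma:\mathrm{KL}(\Gamma\|\bar\Lambda)\le t\}$. Then*
$$\Pr\{d(\Gamma_N,\mathcal K)\ge\eta\}\le c_\eta e^{-Nt},$$
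*where $c_\eta$ depends only on $\eta$ and $J$.*

*Proof.* Cover all laws by $c_\eta$ closed balls of radius $\eta/3$. A ball containing a law at distance at least $\eta$ from $\mathcal K$ is disjoint from $\mathcal K$. Suppose that $\Gamma_N$ falls in such a ball with probability $p_0>0$. Let $\Gamma^{(i)}$ be the marginal laws conditional on this event.

Their average $\bar\Gamma$ is the conditional mean of $\Gamma_N$, so it lies in the ball. The conditional joint law has divergence $-\log p_0$ from $\bigotimes_i\Lambda_i$. Superadditivity and convexity of the divergence give
$$-\log p_0\ge\sum_i\mathrm{KL}(\Gamma^{(i)}\|\Lambda_i)\ge N\,\mathrm{KL}(\bar\Gamma\|\bar\Lambda)>Nt.$$
Sum over the balls. ∎

*Proof of part (b).* Each $\mathcal L_k(z)$ is a continuous image of a compact set, and so is weakly compact. The sets $\mathcal L_1(z)$ are disjoint, because $b=\Sigma^{-1}\mathrm E(xy)$ when $y$ is the last coordinate of (5). They are therefore separated, and Pinsker's inequality gives $I(0)>0$.

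Each $\mathcal K_z$ is tight, by the inequality $\Gamma(A)\log\{1/\Lambda(A)\}\le\mathrm{KL}(\Gamma\|\Lambda)+\log2$. It is closed by joint lower semicontinuity of the divergence. These compact sets are disjoint because $r<I(\nu)$. Let $6\eta>0$ be their smallest mutual distance. An error at $v$ then implies
$$d(\hat\Gamma_v,\mathcal K_{z(v)})\ge3\eta. \tag{11}$$

By Chernoff's bound, an average of $N$ i.i.d. variables in $[0,1]$ with mean $\mu$ exceeds $\eta$ with probability at most $(e\mu/\eta)^{N\eta}$. Since $\omega\to0$, the event $\mathcal X=\{\operatorname{av}\min(1,5\delta_i)\le\eta\}$ fails with probability at most $e^{-Nr}$ for large $N$.

*Nonexceptional voxels.* Let $\Gamma_v$ be the empirical law of $(x_i,m_i(v),y_i(v))$. These vectors are independent, and their average law is in $\mathcal L_0(z(v))$. On $\mathcal X$, a nonexceptional voxel has $d(\hat\Gamma_v,\Gamma_v)\le\eta$. By (11) and Lemma 5, the probability that $v$ is both nonexceptional and misclassified is at most $(c_\eta+1)e^{-Nr}$.

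*Exceptional voxels.* The exceptional set depends on $X$, so we need a conditional bound that is uniform in $v$. By compactness, choose a finite $\mathcal E_0\subset\mathcal E$ such that each $F'\in\mathcal E$ has an $F\in\mathcal E_0$ with
$$\int_0^1\min\{1,|F'^{-1}(t)-F^{-1}(t)|\}\,dt\le\mu,$$
where $\mu>0$ satisfies $(e\mu/\eta)^\eta\le e^{-r}$.

Choose one representative from each true cell, and add a symbol $\circ$ with $m(\circ)=0$. Let $t_i$ be i.i.d. uniform on $(0,1)$ and independent of $X$. For a representative $u$, an index $u'$ that is a representative or $\circ$, and $F\in\mathcal E_0$, let $\Gamma_{u,u',F}$ be the empirical law of
$$(x_i,\ m_i(u'),\ m_i(u)+F^{-1}(t_i)).$$
The average law of these vectors is in $\mathcal L_1(z(u))$. Put
$$W(X)=\sum_{u,u',F}\Pr\{d(\Gamma_{u,u',F},\mathcal K_{z(u)})\ge\eta\mid X\},\qquad\nu_0=\min(\nu,r).$$
Then $\mathrm EW\le e^{-N(r-\nu_0)+o(N)}$. This follows from Lemma 5 if $\nu\le r$, and from counting the terms otherwise.

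Fix a fold. Condition on $X$ and the other fold, and suppose that $\mathcal X$ and the event of Lemma 4 hold. The predictions and the exceptional voxels in this fold are now fixed, while its errors retain their original laws.

For a voxel $v$ in the fold, represent $\epsilon_i(v)$ as $F_v^{-1}(t_i)$. Let $u$ represent its true cell. By Lemma 4(i), some $u'$ satisfies $|\hat m_i(v)-m_i(u')|\le5\delta_i$ for all $i$. Choose $F\in\mathcal E_0$ close to $F_v$ as above. Chernoff's bound gives $d(\hat\Gamma_v,\Gamma_{u,u',F})\le2\eta$, except with conditional probability at most $e^{-Nr}$.

By (11), the conditional error probability at $v$ is at most $W(X)+e^{-Nr}$. By Lemma 4(ii), the expected fraction of voxels that are exceptional and misclassified is at most
$$\frac{2N^c\log(2V)}V\,\mathrm EW+2e^{-Nr}+2e^{-N^2}\le e^{-Nr+o(N)},$$
because $\log(2V)/V\le e^{-N\nu_0+o(N)}$. Each misclassified voxel contributes at most $J$ to the sign loss. This proves (b).

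*Proof of part (a).* If $\hat z(v)=z(v)$, then
$$|\hat\beta_j(v)-\beta_j(v)|\le|\tilde\beta_j(v)-\beta_j(v)|\,\mathbb I\{\beta_j(v)\ne0\}.$$
The other voxels contribute $o(1/N)$ by (b).

By Section S2, the untruncated error on $\mathcal A$ is $U+e$ for the saturated fit, up to a remainder of mean square $o(1/N)$. For the smoothed fit, (7) and (10) give the same statement with $U$ alone, since $N\xi\to0$. The vector $U$ is a function of $X$, and $\mathrm E(e\mid X)=0$. Sum (8) and, for the saturated fit, (9) over the at most $\kappa V$ active voxels of each covariate. ∎

### S4 Proof of Theorem 3

Choose a simplex $\Omega$ containing exactly $n=\lfloor\kappa V\rfloor$ voxels. One exists because the voxels have distinct projections in a generic direction. We bound Bayes risks for priors that are independent of $X$ and under which all functions vanish outside $\Omega$.

*Proof of part (a).* The density $p_t(u)=t^{-1}\cos^2\{\pi u/(2t)\}\mathbb I\{|u|\le t\}$ has Fisher information $\pi^2/t^2$.

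We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose the joint density of a parameter $\vartheta$ and the data is $C^1$ and compactly supported in $\vartheta$, with square integrable score $\dot\ell$. Then every estimator satisfies
$$\mathrm E|\hat\vartheta-\vartheta|^2\ge\operatorname{tr}\{(\mathrm E\dot\ell\dot\ell^\top)^{-1}\}.$$
Indeed, integration by parts gives $\mathrm E(\hat\vartheta-\vartheta)\dot\ell^\top=\mathrm{Id}$, and the matrix Cauchy–Schwarz inequality applies.

On $\Omega$, let $\alpha_i\equiv a_i$ and $\beta(v)=b+\vartheta_v$, with all coordinates independent. Take $a_i\sim p_\tau$ and $b_j-(B+\Delta)/2\sim p_{(B-\Delta)/4}$. For the first claim take $\vartheta_v=0$. For the second take $\vartheta_{vj}\sim p_t$, with $t=c'V^{-P/D'}$ and $c'$ small.

We check that the second prior is supported on $\mathcal F$. Write the lattice as $\{1/R,\dots,1\}^D$, with $V=R^D$. There is a $D'\times D$ matrix $A$, with entries in $[-1,1]$, such that the $As_v$ are separated in sup-norm by $\delta=c''V^{-1/D'}$. For $D'=D$, take the identity. For $D'<D$, take independent uniform entries. An integer vector $h$ with $\|h\|_\infty=k$ satisfies $\|Ah\|_\infty<R\delta$ with probability at most $(R\delta/k)^{D'}$. The total failure probability is at most
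$$c\sum_{k\le R}k^{D-1}(R\delta/k)^{D'}\le cV\delta^{D'}<1$$
for small $c''$.

Let $0\le\phi_0\le1$ be smooth, supported in $[-1/3,1/3]^{D'}$, with $\phi_0(0)=1$. The function
$$g_j(u)=b_j+\sum_{v\in\Omega}\vartheta_{vj}\phi_0\{(u-As_v)/\delta\}$$
is $P$-smooth for small $c'$, and takes values in $[\Delta,B]$. Compose $g_j(As)$ with $L'$ smooth functions equal to the identity on $[-B,B]$, and multiply by $\mathbb I_\Omega$. This gives a member of $\mathcal F$ with the required voxel values.

The average loss over $\Omega$ is the squared error for the mean $b+\bar\vartheta$, plus the average squared error for the contrasts $\vartheta_v-\bar\vartheta$. We bound the two terms separately.

For the mean, reveal all $\vartheta_v$ and all errors. The remaining data are $(x_i,x_i^\top b+a_i)$. The van Trees inequality bounds the risk below by
$$\operatorname{tr}\{(N\pi^2\Sigma/\tau^2+c\,\mathrm{Id})^{-1}\}.$$

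For the contrasts, take Gaussian errors and reveal $b$ and all $a_i$. The $\vartheta_v$ are then independent under the posterior. Their contrasts have average Bayes risk equal to $1-1/n$ times that of a single $\vartheta_v$. This is at least
$$(1-1/n)\operatorname{tr}\{(N\Sigma/\sigma^2+\pi^2t^{-2}\mathrm{Id})^{-1}\}.$$
Add the two bounds and multiply by $n/V\to\kappa$.

*Proof of part (b).* Fix $\Gamma$, $\Lambda\in\mathcal L_k(z)$ and $\Lambda'\in\mathcal L_{k'}(z')$ for which the maximum in (6) has a finite value $I_1$.

Associate a prior with $\Lambda$ by drawing i.i.d. pairs $(a_i,a_i')$ as in (5), and setting $\beta=b'$ and $\alpha_i=a_i'$ on $\Omega$. If $k=1$, choose a voxel $v^*\in\Omega$ uniformly and change the values there to $b$ and $a_i$. A small simplex around $v^*$ provides the second component, so all functions belong to $\mathcal F$.

Mix this prior equally with the one for $\Lambda'$. Independently at each voxel, choose the error law from those of $\Lambda$ and $\Lambda'$ with equal probabilities.

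Fix $v\in\Omega$. With prior probability at least $V^{-k}/4$, the first prior is used, voxel $v$ has the error law of $\Lambda$, and $v^*=v$ if $k=1$. On this event, the triples of covariate, background mean and $y_i(v)$ are i.i.d. with law $\Lambda$. The same statement holds for $\Lambda'$ with $k'$. Given the triples, the remaining data have the same law in both cases. Thus the Bayes error at $v$ is at least
$$\tfrac14\int\min\{V^{-k}d\Lambda^{\otimes N},\ V^{-k'}d\Lambda'^{\otimes N}\}.$$

Apply the law of large numbers under $\Gamma$ to $\log(d\Gamma/d\Lambda)$ and $\log(d\Gamma/d\Lambda')$. For any $\eta>0$, both measures in the minimum dominate $e^{-N(I_1+\eta)}\Gamma^{\otimes N}$ on a set whose $\Gamma^{\otimes N}$-probability tends to one. Sum over $v\in\Omega$, let $\eta\downarrow0$, and take the infimum over $I_1$. ∎

### S5 Proof of Corollary 5

Only $k=k'=0$ matters when $\nu=\infty$. We may drop the last coordinate of (5). Doing so cannot increase the divergences, and giving all three laws the same error distribution attains equality.

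After a translation and a reflection, we compare the laws $\Lambda$ of $(x,a)$ and $\Lambda'$ of $(x,xh+a')$, with $h\ge\Delta$. By Jensen's inequality,
$$\tfrac12\{\mathrm{KL}(\Gamma\|\Lambda)+\mathrm{KL}(\Gamma\|\Lambda')\}\ge-\log\int\sqrt{d\Lambda\,d\Lambda'}. \tag{12}$$

Put $l=\lfloor2\tau/\Delta\rfloor+1$ and $\lambda=\cos\{\pi/(l+1)\}$. Let $g(u)=\sin\{\pi k/(l+1)\}$ on $[-\tau+(k-1)h,-\tau+kh)$ for $k=1,\dots,l$, and let $g=0$ elsewhere. On $[-\tau,\tau]$ we have $g>0$ and $g(u+h)+g(u-h)=2\lambda g(u)$. Writing $m$ for the second coordinate, Cauchy–Schwarz gives
$$\int\sqrt{d\Lambda\,d\Lambda'}\le\Big\{\mathrm E_\Lambda\frac{g(m-xh)}{g(m)}\ \mathrm E_{\Lambda'}\frac{g(m)}{g(m-xh)}\Big\}^{1/2}=\lambda.$$
Hence $I(\infty)\ge-\log\lambda$, which settles the case $l=1$.

For $l\ge2$, take $h=\Delta$. Give both $a$ and $a'$ mass proportional to $\sin^2\{\pi k/(l+1)\}$ at $\{k-(l+1)/2\}\Delta$, for $k=1,\dots,l$. The integral then equals $\lambda$, and $d\Gamma=\lambda^{-1}\sqrt{d\Lambda\,d\Lambda'}$ gives equality in (12). The two divergences are equal, because $(x,m)\mapsto(x,x\Delta-m)$ interchanges $\Lambda$ and $\Lambda'$. ∎

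### S6 Proof of Theorem 6

*Proof of part (a).* Choose $t$ with $\sigma\sqrt{2\nu}<t<\gamma$, and put $b^\circ(v)=b(\hat m(v))$. Retain $b^\circ(v)$ if $|\hat b(v)-b^\circ(v)|_\Sigma\le t$, and retain $\hat b(v)$ otherwise. Report the signs of the point of $\mathcal B$ nearest to the retained vector.

First, $\max_v|\operatorname{av}x_i\alpha_i(v)|=o_P(1)$. To see this, replace each voxel by the representative of its true cell, truncate $x_i$ at $N^{1/4}$, and recenter. These changes cost $o_P(1)$ uniformly in $v$. Hoeffding's inequality and a union bound over the at most $p$ cells handle the rest.

Also, $\operatorname{av}|x_i|\delta_i=o_P(1)$. Together with Lemma 4, this gives the following, uniformly in $v$:

- $\hat b(v)=\beta(v)+e(v)+o_P(1)$;
- $b^\circ(v)$ is within $o_P(1)$ of $\mathcal B$;
- $b^\circ(v)=\beta(v)+o_P(1)$ if $v$ is nonexceptional.

Given $X$, the vector $\sqrt N\hat\Sigma^{1/2}e(v)$ has sub-Gaussian variance proxy $\sigma^2$ in every direction. A finite net of the sphere and a union bound give $\max_v|e(v)|_\Sigma\le\sigma\sqrt{2\nu}+o_P(1)$. With probability tending to one, every nonexceptional voxel therefore retains $b^\circ(v)$ and is classified correctly.

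On the events of Lemma 4, each fold has $e^{o(N)}$ exceptional voxels, determined by $X$ and the other fold. The maximum of $|e(v)|$ over them is thus $o_P(1)$. If such a voxel retains $\hat b(v)$, its signs are correct. If it retains $b^\circ(v)$, the nearest point of $\mathcal B$ is at $|\cdot|_\Sigma$-distance at most $t+o_P(1)<\gamma$ from $\beta(v)$. Its signs are again correct.

*Proof of part (b).* Choose $b,b'\in\mathcal B$ with different signs and $|b-b'|_\Sigma=\gamma$. Take $\alpha=0$ and Gaussian errors. Let $\Pr_0$ correspond to $\beta=b'\mathbb I_\Omega$, with $\Omega$ as in Section S4. For $v\in\Omega$, let $\Pr_v$ be obtained by changing $\beta(v)$ to $b$.

The events $A_v$ of reporting the sign map of $\Pr_v$ are disjoint. Under $\Pr_v$, the variable $N^{-1}\log(d\Pr_v/d\Pr_0)$ converges in probability to $\gamma^2/(2\sigma^2)$, and its law does not depend on $v$. For $\gamma^2/(2\sigma^2)<\nu'<\nu$, it follows that
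$$n^{-1}\sum_{v\in\Omega}\Pr\nolimits_v(A_v)\le o(1)+e^{N\nu'}/n\to0.$$
∎

## References

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.*, 47.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 9.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.*, 46.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*, 39.

Cao, G., Yang, L., and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. *J. Nonparametr. Stat.*, 24.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12.

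Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.*, 29.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.*, 6.

Genovese, C. R., Jin, J., Wasserman, L., and Yao, Z. (2012). A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.*, 13.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 36.

Huber, P. J. (1974). Fisher information and spline interpolation. *Ann. Statist.*, 2.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics*, 38.

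Polyak, B. T. and Tsypkin, Ya. Z. (1980). Robust identification. *Automatica*, 16.

Reimherr, M., Sriperumbudur, B., and Kang, H. B. (2019). Optimal function-on-scalar regression over complex domains. arXiv:1902.07284.

Yan, S., Yao, F., and Zhou, H. (2023). Deep regression for repeated measurements. arXiv:2302.13908.

Yu, S., Wang, G., Wang, L., and Yang, L. (2021). Multivariate spline estimation and inference for image-on-scalar regression. arXiv:2106.01431.

Zeitouni, O. and Gutman, M. (1991). On universal hypotheses testing via large deviations. *IEEE Trans. Inform. Theory*, 37.

Zhang, D., Li, L., Sripada, C., and Kang, J. (2020). Image response regression via deep neural networks. arXiv:2006.09911.
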